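\documentclass[a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand*{\FN}{\mathit{FN}}
\newcommand*{\FQ}{\mathit{FQ}}
\newcommand*{\h}{\mathbf{h}}
\newcommand*{\p}{\mathbf{p}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\newtheorem{ex}{Example}

\title{A Folk Theorem for Dilemmas beyond the Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakahara and Sato studied games repeated a huge number of times, in the sense of Alternative Set Theory. They showed that cooperation is subgame perfect under the simple sum criterion if it pays every player a positive amount. This paper extends their result to a folk theorem. The constituent game is finite, with rational payoffs and long-lived players. It has a pure subgame perfect equilibrium which is strictly Pareto dominated by a mixture of non-terminating outcomes, and which pays zero if termination is possible. Then, under every compact indiscernibility of total payoffs whose monads are intervals, each feasible payoff above the security levels is indiscernible from an equilibrium average. No dimension condition is needed. For regular games, which include those without termination and the centipede game, no larger set of payoffs has this property. For regular games whose one-shot equilibrium pays zero, the equilibrium averages under the simple sum criterion are determined exactly. A separate argument deters entry in all but a negligible fraction of the periods of the chain store game. Throughout, strategies are pure and are sets.
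\end{abstract}

\section{Introduction}

However long the game lasts, backward induction tells the prisoners to confess, the players of Rosenthal's centipede game \cite{centipede} to stop at once, and Selten's chain store \cite{chainstore} to accept every entrant. Rubinstein \cite{br} discusses these verdicts under the name of the finite horizon paradox.

Sakahara and Sato \cite{SS} approach the paradox through Alternative Set Theory (AST). They take the number $\tau$ of periods to be huge and let the players ignore indiscernible differences. Their central result, Proposition 23, concerns the simple sum criterion, under which all huge positive totals look alike. Suppose that every player takes part in every period, and that some history lets the game continue and pays everyone a positive amount. Then repeating this history is a subgame perfect outcome. Their standing assumption of dynamic consistency means here that the one-shot equilibrium pays zero, so the history in question Pareto dominates that equilibrium.

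The argument rests on satiation: nobody deviates because everybody already has the best possible payoff. It does not apply to a player who is not satiated, and it has no converse.

The present paper shows that compactness of the indiscernibility is enough. It treats \emph{dilemmas}: finite games with rational payoffs in which a pure one-shot equilibrium is strictly dominated by a mixture of continuing histories. That equilibrium must pay zero only if the game can be terminated. There are three results, all for pure strategies which are sets.

First, under every compact indiscernibility of totals with convex monads, every feasible payoff above the security levels is an equilibrium average up to $O(\tau^{-1/2})$. When the game cannot be terminated, the security levels are the effective minimax values. For \emph{regular} dilemmas, which include those without termination and the centipede game, no other payoff is attained under all these criteria (Proposition \ref{folk}).

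Second, consider the simple sum criterion when the one-shot equilibrium pays zero. To sustain a continuing history with nonzero payoffs, it suffices that the payoffs be positive for those players whose security level is zero. For regular dilemmas this is also necessary, and all equilibrium averages are determined (Proposition \ref{simple}).

Third, the chain store game, which Proposition 23 of \cite{SS} excludes, admits deterrence in all but $O(\sqrt\tau)$ periods under each of these criteria (Proposition \ref{chain}).

The first result comes from a statement about ordinary finitely repeated dilemmas. If each player maximises a nondecreasing function of her total with at most $\nu$ values, the folk theorem holds with an error $O(\nu+\sqrt\tau)$ in the totals (Proposition \ref{finite}). The dependence on $\nu$ is optimal.

The finite horizon folk theorems of Beno\^{\i}t and Krishna \cite{BK}, Smith \cite{Smith} and Demeze-Jouatsa \cite{DJ} produce no new payoff when the one-shot equilibrium payoff is unique. Radner \cite{Radner} overcomes this with approximate equilibria, and Salizzoni et al.\ \cite{deposit} with deposits held by an intermediary. Halpern, Heller and Winter \cite{HHW} show that suitably chosen coarse utilities can support cooperation in one-shot games. Here the equilibria are exact and the coarsening is arbitrary. A utility may jump at the desired total, and a deviator may try to steer her total towards a jump. The main task is to prevent this after every history.

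\section{Numbers and Indiscernibility}

The notation follows Vop\v{e}nka \cite{ast} and \cite{SS}. The classes of natural and rational numbers are $N$ and $Q$. Their finite members, of either sign in the case of $Q$, form $\FN$ and $\FQ$. A number is \emph{huge} if it exceeds every member of $\FN$. The relation $x\doteq y$ holds if $x,y$ are bounded and differ by less than every positive finite rational, or if both are huge, or if both are hugely negative.

Two principles of AST are used. Induction holds for set formulas, so arguments of finite combinatorics apply to sets of huge size. The prolongation axiom states that every function on $\FN$ is the restriction of a set function.

\begin{defn}
An \emph{indiscernibility equivalence} on $Q$ is a relation ${\approx}=\bigcap_{k\in\FN}R_k$ with the following properties. Each $R_k$ is set-definable, reflexive and symmetric, and $R_{k+1}\circ R_{k+1}\subseteq R_k$. Moreover, $\approx$ is \emph{compact}: every infinite set contains $x\ne y$ with $x\approx y$. Its classes are called \emph{monads}. It is \emph{convex} if $x\le y\le z$ and $x\approx z$ imply $x\approx y$.
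\end{defn}

The relation $\doteq$ is an example. Any such relation can be refined, on a given set, by a partition into few intervals.

\begin{lemma}\label{steps}
Let $\approx$ be a convex indiscernibility equivalence, $\Omega\subseteq Q$ a nonempty set, and $\nu\in N$ huge. There is a nondecreasing set-definable function $\varphi$ on $Q$, with at most $\nu$ values, such that $x,y\in\Omega$ and $\varphi(x)=\varphi(y)$ imply $x\approx y$.
\end{lemma}

\begin{proof}
Fix $k\in\FN$. Put $x_0=\min\Omega$, and let $x_{l+1}$ be the least $y\in\Omega$ with $y>x_l$ and $\langle x_l,y\rangle\notin R_k$, as long as there is one. These points form a set $E_k$. Consecutive points are discernible, so by convexity all of them are. By compactness $E_k$ is finite.

Prolong an enumeration of $\bigcup_{k\in\FN}E_k$ to a set function and keep its values at arguments below $\nu-1$. This gives a set $E\subseteq\Omega$ with fewer than $\nu$ elements which includes every $E_k$. Let $\varphi(x)$ be the number of $e\in E$ with $e\le x$.

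Suppose $x,y\in\Omega$ and $\varphi(x)=\varphi(y)$. For each $k$, the greatest point $e$ of $E_{k+1}$ not exceeding $x$ is also the greatest not exceeding $y$. Hence $\langle e,x\rangle,\langle e,y\rangle\in R_{k+1}$, and $\langle x,y\rangle\in R_k$.
\end{proof}

\section{Generalised Repeated Games}

The following definition covers both the games with perfect information and the strategic games of \cite{SS}. Until Section \ref{outside}, all players are \emph{core players}, that is, they take part in every period.

\begin{defn}
A \emph{constituent game} $\Gamma$ has a finite set $I$ of players and a finite tree of histories. At each nonterminal history the players simultaneously choose publicly observed actions from finite nonempty sets; a player who does not move has a single action. The set $Z$ of terminal histories carries payoffs $U:Z\to\FQ^I$, and has a subset $C$ of \emph{connected} histories.

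In the \emph{$\tau$-repeated game} $\mathbf{\Gamma}^\tau$, the game $\Gamma$ is played until an unconnected terminal history occurs or $\tau$ periods are complete. A \emph{position} is the record of play at a moment when actions are to be chosen. A \emph{strategy} is a set function assigning an action to every position. The \emph{total} of a terminal whole history $\h=(h_1,\ldots,h_t)$ is $S(\h)=\sum_k U(h_k)$.
\end{defn}

\begin{defn}
A \emph{compact criterion} assigns a convex indiscernibility equivalence $\approx_i$ to each player $i$. She weakly prefers $\h$ to $\h'$ if and only if $S_i(\h)\ge S_i(\h')$ or $S_i(\h)\approx_i S_i(\h')$. Under a \emph{$\nu$-step criterion}, she instead maximises $\varphi_i(S_i)$, where $\varphi_i$ is nondecreasing, set-definable and has at most $\nu$ values.
\end{defn}

The \emph{simple sum} criterion uses $x\doteq y$, and the \emph{limit of means} is read as $x/\tau\doteq y/\tau$. Both are compact. The overtaking criterion, which uses $x-y\doteq0$, is not.\footnote{In \cite{SS} the simple sum is defined on whole histories consistent with the perspective view, recalled in Section \ref{sum}. On those which are sets, it equals the monad of $S$. Here the same expression evaluates all whole histories, so deviations are unrestricted. Requiring strategies to be sets ensures that every profile has a unique outcome. The profile in Proposition 23 of \cite{SS} refers to the proper class $\FN$, and the comparison with that result is a comparison of outcomes.}

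From now on, \emph{equilibrium} means subgame perfect equilibrium. Three facts will be used repeatedly.

\begin{enumerate}[(a)]
\item For every compact criterion and every huge $\nu$, there is a $\nu$-step criterion whose equilibria, in any subgame, are equilibria under the compact criterion. This is Lemma \ref{steps} applied to the sets of possible totals.
\item Under a step criterion, or when totals are compared exactly, a profile is an equilibrium if nobody profits from changing her action at a single position. The usual inductive proof \cite{OR} applies, since all objects are sets.
\item Suppose that a set function assigns, to each departure from $\h$ by a single player, an equilibrium of the remaining subgame which she does not strictly prefer to $\h$. Then $\h$ is an equilibrium outcome (compare Abreu \cite{Abreu}). Indeed, prescribe $\h$, these continuations, and reversion as defined below after joint departures. A deviation which changes the outcome has a first departure, and thereafter does no better than the assigned continuation. Such a continuation is said to \emph{deter} the departure.
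\end{enumerate}

\begin{defn}\label{dilemma}
A \emph{dilemma} is a constituent game, together with a pure equilibrium $s^*$ of it with payoff vector $v$, such that
\begin{enumerate}[1)]
\item $C=Z$ or $v=0$;
\item some convex combination of the vectors $U(c)$, $c\in C$, exceeds $v$ in every coordinate.
\end{enumerate}
\end{defn}

Under the simple sum, dynamic consistency in \cite{SS} reads $U(c)+v\doteq U(c)$, that is, $v=0$. Hence the hypotheses of Proposition 23 there imply both conditions.

Let us normalise the payoffs of a dilemma. Put $u_i=\lambda_i(U_i-v_i)$, where $\lambda_i>0$ is chosen so that the values of $u_i$ on $C$ are integers with greatest common divisor 1. The \emph{gain} of a sequence of terminal histories is the sum of their $u$-values. The gain of a terminal whole history is denoted by $X$. By condition 1),
\[
X_i=\lambda_i(S_i-\tau v_i),
\]
so every criterion may be expressed in terms of $X$. The functions $\varphi_i$ will be regarded as functions of $X_i$. Fix a finite integer $M\ge\max_{i,z}|u_i(z)|$ and put $K=2|C|M$. Distances are measured in the maximum norm.

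\emph{Reversion}, as in Friedman \cite{Friedman}, means following $s^*$ for the rest of the current period and in all later ones. Later periods then contribute zero gain, whether or not they take place. By (b), reversion is an equilibrium when gains are compared exactly, and hence under all the criteria above. If it follows a move in a period which started with accumulated gain $x$, it yields $X_i\le x_i+M$.

Harsher punishments are measured by the effective minimax of Wen \cite{Wen94,Wen02}, adapted here to termination.

\begin{defn}
Players $i$ and $j$ are \emph{teammates}, written $i\sim j$, if $u_i=u_j$ on $C$. In particular $i\sim i$. Put $e_i=u_i$ on $C$, give $e_i$ the formal value $+\infty$ on $Z\setminus C$, and for nonterminal $p$ put
\[
e_i(p)=\min_{a}\ \max_{j\sim i}\ \max_{a'_j}\ e_i\bigl(p^\frown(a'_j,a_{-j})\bigr),
\]
where $a$ ranges over the action profiles at $p$. Let $\rho^i(p)$ attain the minimum.

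Player $i$ is \emph{captive} if $e_i(p')<+\infty$ whenever $p'$ is obtained by following a connected history up to some move and changing one teammate's action at that move. Her \emph{security level} is $m_i=\min\{0,e_i(\emptyset)\}$ if she is captive, and $m_i=0$ otherwise. Put
\[
F=\operatorname{conv}\bigl(\{0\}\cup u(C)\bigr),\qquad
V=\{w\in F\,;\,w\ge m\},\qquad
\mu_i=\min_{w\in V}w_i .
\]
\end{defn}

The polytopes $F$ and $V$ have finite rational vertices. Since $0\in V$, we have $-M\le m_i\le\mu_i\le0$. For every terminal whole history, $X/\tau$ is within $M/\tau$ of $F$.

If $C=Z$, everyone is captive, and $m_i=e_i(\emptyset)$ because $s^*$ is an equilibrium. If in addition no two distinct players are teammates, $V$ is the usual set of feasible payoffs above the pure minimax values.

The converse statements need one more condition.

\begin{defn}
A dilemma is \emph{regular} if captive teammates have the same $u$-values on all of $Z$, and every player $i$ who is not captive has a strategy in $\Gamma$ under which each possible outcome $z$ is unconnected or satisfies $u_i(z)\ge0$.
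\end{defn}

A dilemma is regular if $C=Z$. It is also regular if every player can force termination on her own, or if $C\ne Z$ is a singleton. In the last two cases nobody is captive.

\begin{lemma}\label{security}
Let $\Gamma$ be a regular dilemma and $y\le\tau m_i-M$. Suppose that every $j\sim i$ strictly prefers each outcome with $X_j\ge y$ to each outcome with $X_j<y$. Then every equilibrium satisfies $X_i\ge y$.
\end{lemma}

\begin{proof}
If $i$ is not captive, she guarantees $X_i\ge-M$ by repeating the strategy given by regularity.

Let $i$ be captive, so that her teammates always have the same gain as she has. Given an equilibrium $\sigma$, construct a play as follows. At each position, take the profile prescribed by $\sigma$ and change at most one teammate's action so that $e_i$ does not decrease. The definition of $e_i$ allows this. Each period then terminates the game or has $u_i\ge m_i$, so the play gives $i$ at least $\tau m_i-M\ge y$.

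Let $X_i^k$ be her gain when the first $k$ moves of this play are made and $\sigma$ is followed afterwards. If $X_i^0<y$, set induction gives $k$ with $X_i^k<y\le X_i^{k+1}$. Move $k+1$ is then a profitable deviation by a teammate, a contradiction.
\end{proof}

\begin{ex}[The Prisoner's Dilemma]\label{PD}
Let mutual silence pay $(3,3)$, mutual confession $(1,1)$, and a lone confession 4 to the confessor and 0 to the other. The vectors $u$ are $(2,2)$, $(0,0)$, $(3,-1)$ and $(-1,3)$. Here $m=0$, and $V$ has vertices $(0,0)$, $(8/3,0)$, $(2,2)$ and $(0,8/3)$. Adding constants to $U$ changes none of this.
\end{ex}

\begin{ex}[Centipede Games]\label{CP}
Player 1 may stop, with payoffs $(0,0)$. Otherwise player 2 may stop, with payoffs $(-1,3)$, or continue, with payoffs $(2,2)$. Only the last history is connected. This is a regular dilemma, and $V$ is the segment from $(0,0)$ to $(1,1)$.
\end{ex}

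\begin{ex}[A Trust Game]\label{TG}
Player 1 chooses Stay, paying $(0,0)$, Harm, paying $(-1,-2)$, or Trust. After Trust, player 2 chooses Cheat, Share or Yield, paying $(-1,3)$, $(1,1)$ and $(3,-1)$ respectively. Let $C=Z$. Backward induction gives Stay, so $v=0$. The security levels are $m=(0,-2)$.
\end{ex}

\section{Punishments under Step Criteria}

In this section $\Gamma$ is a dilemma, $\tau,\nu\ge1$ are finite or huge, and a $\nu$-step criterion $(\varphi_i)$ is fixed. Put
\[
L=\lceil\sqrt\tau\,\rceil,\qquad \Delta=\nu+L .
\]
Constants implied by $O(\cdot)$ are finite and depend only on $\Gamma$ and $s^*$.

\subsection{Runs and Endings}

Let us begin with a familiar way of replacing a mixture by a sequence.

\begin{lemma}\label{spread}
Let $\alpha$ be a probability vector on $C$, $w'=\sum_c\alpha_cu(c)$ and $n\in N$. There is a sequence of $n$ connected histories whose first $s$ terms have gain within $K$ of $sw'$ for all $s\le n$. If $n\alpha$ is integral, each $c$ occurs exactly $n\alpha_c$ times.
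\end{lemma}

\begin{proof}
Let $\delta_c(s)$ be $s\alpha_c$ minus the number of occurrences of $c$ among the first $s$ terms. The numbers $\delta_c(s)+\alpha_c$ sum to 1. Choose as the next term a $c$ for which this number is positive. Inductively, the $\delta_c(s)$ all exceed $-1$ and sum to 0. Hence $\sum_c|\delta_c(s)|\le2|C|$, which gives the first claim. Integers which exceed $-1$ and sum to 0 all vanish, which gives the second.
\end{proof}

Write $w\in F$ as $\theta w'$ with $0\le\theta\le1$ and $w'\in\operatorname{conv}u(C)$. A \emph{$(w,n)$-run} is the sequence of length $\lfloor\theta n\rfloor$ given by Lemma \ref{spread} for $w'$. It has the following properties, for every $s$ up to its length.
\begin{itemize}
\item[(R1)] Its gain is within $2K$ of $nw$.
\item[(R2)] If $w\in V$, the terms after the first $s$ give each $j$ at least $(n-s)\mu_j-2K$.
\item[(R3)] If $w_j<0$, the first $s$ terms give $j$ at most $sw_j+K$.
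\end{itemize}
Property (R1) follows from $M\le K$, and (R3) from $w'_j\le w_j$. For (R2), the remaining $k\le\theta(n-s)$ terms give at least $kw'_j-2K$. If $w'_j<0$, then $kw'_j\ge(n-s)w_j\ge(n-s)\mu_j$. Otherwise $kw'_j\ge0\ge(n-s)\mu_j$.

Next let $(n_c)_{c\in C}$ be positive integers with $Y=\sum_cn_cu(c)\ge0$. The \emph{ending with counts $(n_c)$} consists of the sequence of Lemma \ref{spread} which contains each $c$ exactly $n_c$ times, followed by the play of $s^*$ until the game is over.

Call an integer $y$ \emph{flat} if $\varphi_j(y+2K)=\varphi_j(y)$ for all $j\in I$. Put $b=2K|I|\nu$.

\begin{lemma}\label{flat}
\begin{enumerate}[1)]
\item At most $b$ integers are not flat.
\item For integer vectors $y$ and $d$, there is $l\in\{0,\ldots,|I|b\}$ such that $y_j+ld_j$ is flat for every $j$ with $d_j\ne0$.
\item If a whole history finishes with an ending and all its gains $X_j$ are flat, then reversion deters every departure during the ending.
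\end{enumerate}
\end{lemma}

\begin{proof}
Along each residue class modulo $2K$, each $\varphi_j$ increases fewer than $\nu$ times. This proves 1). In 2), each $j$ therefore excludes at most $b$ values of $l$.

For 3), every initial part of the ending gives $j$ at most $Y_j+K$, because $Y_j\ge0$. So each period of the ending starts with $x_j\le X_j+K$. A departure followed by reversion yields at most $X_j+K+M\le X_j+2K$, which is no better than $X_j$.
\end{proof}

Endings must also reward those who punish. For $\gamma\in Q^C$ write $\langle\gamma,u_j\rangle=\sum_{c\in C}\gamma_cu_j(c)$. The first part of the next lemma is a form of the payoff asymmetry of Abreu, Dutta and Smith \cite{ADS}.

\begin{lemma}\label{directions}
There are finite integer vectors $\gamma^i,\xi^i,\zeta^i$ indexed by $C$, the same for teammates, with the following properties.
\begin{enumerate}[1)]
\item All entries of $\gamma^i$ and all numbers $g^i_j=\langle\gamma^i,u_j\rangle$ are positive, and $g^i_j\ge g^j_j+1$ whenever $j\not\sim i$.
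\item $\langle\xi^i,u_i\rangle=1$, $\langle\zeta^i,u_i\rangle=0$, and $\langle\zeta^i,u_j\rangle\ne0$ whenever $j\not\sim i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Definition \ref{dilemma} and a small perturbation, there is $\gamma$ with positive entries and $\langle\gamma,u_j\rangle>0$ for all $j$. Thus if $u_j$ is a multiple of $u_i$ on $C$, the factor is positive, and by the normalisation it is 1. So $u_i$ and $u_j$ are linearly independent on $C$ when $j\not\sim i$.

Take $\gamma^i=\gamma-\varepsilon u_i/\|u_i\|_2$, with $\varepsilon>0$ small enough to preserve positivity. For $j\not\sim i$ the Cauchy--Schwarz inequality gives
\[
\langle\gamma^i,u_j\rangle>\langle\gamma,u_j\rangle-\varepsilon\|u_j\|_2=\langle\gamma^j,u_j\rangle .
\]
Approximating by finite rationals and multiplying by a common denominator proves 1).

B\'ezout's identity provides $\xi^i$. For each $j\not\sim i$, the equation $\langle\zeta,u_j\rangle=0$ defines a proper subspace of $\{\zeta\,;\,\langle\zeta,u_i\rangle=0\}$. Choose an integer vector $\zeta^i$ in the latter space outside these finitely many subspaces.
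\end{proof}

\subsection{Credible Punishments}

The punishments below have the three phases of Fudenberg and Maskin \cite{FM}, with rewards at the end of the game as in \cite{BK}. The scale $\sqrt\tau$ parallels the rate found by H\"orner and Takahashi \cite{HT} for discounted games.

There is an additional difficulty. Every ending must be adjusted, by as much as a multiple of $\nu$, to reach flat gains, and a deviator could profit from the adjustment. To prevent this, the punished player receives exactly the greatest flat integer not exceeding a bound which her deviations in the first two phases cannot raise.

\begin{lemma}\label{punish}
There is a finite integer $\kappa_0\ge1$, depending only on the dilemma, with the following property. Suppose that the first $t$ periods have gain $x$, and that in period $t+1$ player $i$ alone departs from a connected history. Then the remaining subgame has an equilibrium with
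\[
X_i\le x_i+(\tau-t)\mu_i+\kappa_0\Delta .
\]
\end{lemma}

\begin{proof}
Finite positive integers $\kappa_1$ and $\kappa_2$ will be chosen below, in this order. Put $\tau_0=\tau-\kappa_2\Delta$. If $\mu_i=0$ or $t\ge\tau_0$, reversion suffices once $\kappa_0\ge(\kappa_2+1)M$.

Call a player $i$ \emph{exposed} if $\mu_i<0$. She is then captive, $m_i=e_i(\emptyset)$, and her teammates are exposed too. Choose $w^i\in V$ with $w^i_i=\mu_i$.

\medskip\noindent\emph{The bound.}
Consider a position $\p$ with $t$ completed periods of gain $x$, and with history $p$ in the current period. Put $r=\tau_0-t$. Call $\p$ \emph{eligible} for an exposed player $i$ if $e_i(p)<+\infty$ and either $r\ge1$, or $r=0$ and $p=\emptyset$. For such positions define
\[
B_i(\p)=x_i+e_i(p)-m_i+r\mu_i+\eta(r)g^i_i,\qquad
\eta(r)=\kappa_1\Delta+\frac{2Kr}{L}.
\]
Teammates have the same bound. It has two properties.
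\begin{itemize}
\item[(B1)] Suppose that $\p$ is eligible for $i$, that $r\ge1$, and that $\rho^i(p)$ is played with at most one teammate's action changed. Then the next position is eligible for $i$, and $B_i$ does not increase. If the move completes a period, $B_i$ falls by at least $2K/L$.
\item[(B2)] Suppose that an exposed player $j$ alone departs from a connected history, in a period with parameters $x$ and $r\ge1$. Then the next position $\p'$ is eligible for $j$, and
\[
B_j(\p')\le x_j+r\mu_j+\eta(r)g^j_j+2M .
\]
\end{itemize}
In (B1), $e_i$ does not increase, by the choice of $\rho^i$. If the move completes the period, it therefore does so with some $z\in C$, and the bound falls by
\[
\bigl(e_i(p)-u_i(z)\bigr)+(\mu_i-m_i)+\frac{2K}{L}g^i_i\ \ge\ \frac{2K}{L}.
\]
In (B2), eligibility follows from captivity. The excess of $B_j(\p')$ over $x_j+r\mu_j+\eta(r)g^j_j$ is $e_j(p')-m_j$ if the period continues with history $p'$. It is at most $u_j(z)-\mu_j$ if the period ends with $z$. Both quantities are at most $2M$.

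\medskip\noindent\emph{The plans.}
Let $\omega(y)$ be the greatest flat integer not exceeding $y$. The function $\omega$ is nondecreasing, and $0\le y-\omega(y)\le b+1$. For $\p$ eligible for $i$, put $\ell=\min\{L,r\}$. The \emph{plan against $i$ from $\p$} has three phases.
\begin{enumerate}[1)]
\item Play $\rho^i$ until $\ell$ periods, including the current one, have been completed. Their histories are connected, as in (B1).
\item Play a $(w^i,r-\ell)$-run. Let $y$ be the gain accumulated from the start of the game to the end of this run.
\item Play the ending with counts $\lfloor\eta(r)\rfloor\gamma^i+k\xi^i+l\zeta^i$, where
\[
k=\omega(B_i(\p))-y_i-\lfloor\eta(r)\rfloor g^i_i .
\]
\end{enumerate}
Whatever $l$ is, the plan gives $i$ and her teammates the flat gain
\begin{equation}\label{exact}
X_i=\omega(B_i(\p)).
\end{equation}
By Lemmas \ref{flat} and \ref{directions}, we can choose $l\in\{0,\ldots,|I|b\}$ so that all other gains are flat too. Take the least such $l$.

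It must be checked that this ending exists and fits into the game. By (R1), $y_i=x_i+r\mu_i+O(L)$, so $k=O(\Delta)$. The counts are thus $\eta(r)\gamma^i+O(\Delta)$, and their gain is $Y=\eta(r)g^i+O(\Delta)$. These implied constants do not depend on $\kappa_1$ or $\kappa_2$. Since $\eta(r)\ge\kappa_1\Delta$, Lemma \ref{directions} allows us to fix $\kappa_1$ so large that all counts and all $Y_j$ are positive, and
\begin{equation}\label{reward}
Y_j\ge\eta(r)g^j_j+LM+2K+2M\qquad\text{for all }j\not\sim i .
\end{equation}
Since $r\le L^2$, we have $\eta(r)\le(\kappa_1+2K)\Delta$. Now fix $\kappa_2$ so large that the counts always sum to at most $\kappa_2\Delta$. The first two phases are over by the end of period $\tau_0$, so enough periods remain.

\medskip\noindent\emph{The strategies.}
After the departure in the statement, start the plan against $i$. If a single exposed player $j$ departs from the current plan during its first or second phase, start the plan against $j$ from the resulting position, as (B2) permits. After any other departure, revert to $s^*$ permanently. This recursion defines a set.

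By (b) it suffices to examine single deviations. Reversion is an equilibrium, and Lemma \ref{flat} covers the third phase. So let $j$ depart from the plan against $i$ from $\p$ during its first two phases. Let $x'$ and $r'\le r$ be the parameters of the period in which she does so, and $\p'$ the resulting position.

Suppose first that $j\not\sim i$. What is left of the first phase costs her at most $LM$. By (R2) and $\mu_j\le0$, what is left of the second gives her at least $r'\mu_j-2K$. By \eqref{reward}, conforming therefore yields
\[
X_j\ \ge\ x'_j+r'\mu_j+\eta(r')g^j_j+2M .
\]
If $j$ is exposed, this is at least $B_j(\p')$ by (B2), and hence at least her gain under the new plan. Otherwise $\mu_j=0$, and it is at least $x'_j+M$, which bounds her gain under reversion.

Suppose next that $j\sim i$. By \eqref{exact} and the monotonicity of $\omega$, it is enough to show $B_i(\p')\le B_i(\p)$. In the first phase this is (B1). The second phase is nonempty only if $\ell=L$, so by (B1) it starts with a bound of at most $B_i(\p)-2K$. By (R3), the bound at the start of each of its periods is at most $B_i(\p)-K$. By (B2), the departure adds at most $2M\le K$ to that value.

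The profile is therefore an equilibrium. Finally, \eqref{exact} and (B2) show that the original deviator gains at most $x_i+(\tau_0-t)\mu_i+O(\Delta)$, which is $x_i+(\tau-t)\mu_i+O(\Delta)$.
\end{proof}

These punishments give a folk theorem for step criteria.

\begin{prop}\label{finite}
For every dilemma there is a finite $\kappa$ with the following property. For all $\tau,\nu\ge1$, every $\nu$-step criterion and every $w\in V$, the game $\mathbf{\Gamma}^\tau$ has an equilibrium with
\[
\|X-\tau w\|\le\kappa\bigl(\nu+\lceil\sqrt\tau\,\rceil\bigr).
\]
\end{prop}

\begin{proof}
Let $\gamma$ be any one of the vectors $\gamma^i$, and $|\gamma|$ the sum of its entries. Put $k_0=\kappa_0\Delta+2K$ and $n=\tau-(k_0+|I|b)|\gamma|$. If $n<0$, then $\tau=O(\Delta)$ and repeating $s^*$ suffices.

Otherwise play a $(w,n)$-run and then the ending with counts $k\gamma$. By Lemma \ref{flat}, choose $k\in\{k_0,\ldots,k_0+|I|b\}$ so that all final gains are flat. By (R1), $X=\tau w+O(\Delta)$.

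Reversion deters departures during the ending. If period $t+1$ belongs to the run and starts with gain $x$, then (R2) and $\mu_j\le0$ give
\[
X_j\ \ge\ x_j+(n-t)\mu_j-2K+k\ \ge\ x_j+(\tau-t)\mu_j+\kappa_0\Delta .
\]
So Lemma \ref{punish} deters departures during the run, and (c) completes the proof.
\end{proof}

For finite $\tau$ this is a statement of ordinary game theory. It yields the folk theorem whenever $\nu=o(\tau)$, wherever the jumps of the utilities lie. The next example shows that this range is the largest possible.

\begin{ex}[The Prisoner's Dilemma continued from Example \ref{PD}]
Let $1\le d\le2\tau$, and let $\varphi_i(X_i)$ be $\lfloor X_i\rfloor$ truncated to $[2\tau-d,2\tau+d]$, so that $\nu=2d+1$. Consider any equilibrium. If nobody is ever silent on its path, then $X=0$. Otherwise, take a player $i$ who is silent in the last period in which anyone is. By confessing from that period on she obtains at least $X_i+1$. Hence $\varphi_i(X_i+1)=\varphi_i(X_i)$, which forces $|X_i-2\tau|\ge d$. In both cases $\|X-\tau(2,2)\|\ge(\nu-1)/2$.
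\end{ex}

\section{Equilibria of $\mathbf{\Gamma}^\tau$}

From now on $\tau$ is huge. Then $L=\lceil\sqrt\tau\,\rceil$ is huge as well, while $L/\tau\doteq0$.

\subsection{Compact Criteria}

\begin{prop}\label{folk}
Let $\Gamma$ be a dilemma and $\tau$ be huge.
\begin{enumerate}[1)]
\item Under every compact criterion and for every $w\in V$, the game $\mathbf{\Gamma}^\tau$ has an equilibrium with $\|X-\tau w\|\le2\kappa L$. In particular, $X/\tau\doteq w$.
\item If $\Gamma$ is regular and $w\in\FQ^I\setminus V$, there is a compact criterion under which no equilibrium satisfies $X/\tau\doteq w$.
\end{enumerate}
\end{prop}

\begin{proof}
For 1), apply (a) with $\nu=L$, and then Proposition \ref{finite}.

For 2), suppose first that $w\notin F$. Then $w$ violates one of the inequalities defining $F$ by a positive finite rational, so no outcome has $X/\tau\doteq w$. Otherwise $w_i<m_i$ for some $i$. Put $y=\tau(w_i+m_i)/2$, which is below $\tau m_i-M$. Give every player $j$ just two monads, $X_j<y$ and $X_j\ge y$. This criterion is compact, and Lemma \ref{security} gives $X_i/\tau\ge(w_i+m_i)/2$ in every equilibrium.
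\end{proof}

No player has to be satiated. Compactness ensures that near any total there are totals at which one period's temptation cannot be perceived, and the players steer towards them.

In Example \ref{PD}, silence can thus be sustained in all but $O(L)$ periods under every compact criterion. This remains true when 4 is subtracted from all payoffs, the case used in \cite{SS} to show where Proposition 23 stops applying. In Example \ref{CP}, the centipede can last for any prescribed fraction of the horizon, up to $O(L)$ periods.

Compactness cannot be dropped: under the overtaking criterion the centipede has only its backward induction equilibrium \cite[Proposition 26]{SS}. Nor can condition 2) of Definition \ref{dilemma}.

\begin{ex}[A Game without a Dilemma]
Player 1 and then player 2 choose A or B, with perfect information and $C=Z$. The histories AA, AB, BA and BB pay $(0,0)$, $(-1,-2)$, $(-2,-1)$ and $(-3,-3)$. The minimax point $(-1,-1)$ is feasible. Under the simple sum, however, consider the whole history consisting only of A. If all later moves along it are followed, A gives the mover 0 and B gives her at most $-1$. By set induction it is the only equilibrium outcome.
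\end{ex}

\subsection{Simple Sum}\label{sum}

A particular criterion may allow more payoffs than $V$. For the simple sum with $v=0$, put
\[
J=\{i\in I\,;\,m_i=0\},\qquad W=\{w\in F\,;\,w_i\ge0\text{ for all }i\in J\}.
\]
Following \cite{SS}, a whole history $(h_1,\ldots,h_\tau)$ is \emph{consistent with the perspective view} if $h_t$ is one and the same history $c$ whenever both $t$ and $\tau-t$ are huge. Call $c$ its \emph{distant future}. The least $k$ such that $h_t=c$ for all $t$ with $k<t\le\tau-k$ cannot be huge. So only finitely many terms differ from $c$.

\begin{prop}\label{simple}
Let $\Gamma$ be a dilemma with $v=0$, let $\tau$ be huge, and let all players use the simple sum criterion.
\begin{enumerate}[1)]
\item Let $\h$ be a terminal whole history of length $\tau$, consistent with the perspective view, whose distant future $c$ has $U_i(c)\ne0$ for all $i$. If $U_i(c)>0$ for all $i\in J$, then $\h$ is an equilibrium outcome. If $\Gamma$ is regular, the converse holds.
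\item Let $w\in\FQ^I$. If $w\in W$, some equilibrium satisfies $X/\tau\doteq w$. If $\Gamma$ is regular, the converse holds.
\item Let $\Gamma$ be a strategic game with $C=Z$. The $\tau$-fold repetition of an action profile $c$ is an equilibrium outcome if and only if each player $i$ satisfies one of the following: $U_i(c)>0$; or $U_i(c)=0$ and $c_i$ is a best reply to $c_{-i}$; or $U_i(c)<0$ and $m_i<0$.
\end{enumerate}
\end{prop}

\begin{proof}
Let us begin with necessity. Here $X_j=\lambda_jS_j$, and all gains are integer multiples of one positive finite rational. So any gain below $-M$ is discernibly worse than any gain of at least $-M$. If $\Gamma$ is regular, Lemma \ref{security} therefore gives $X_i\ge-M$ for all $i\in J$ in every equilibrium. Together with the fact that $X/\tau$ is within $M/\tau$ of $F$, this proves the converses in 1) and 2). In 3) it shows that $U_i(c)<0$ requires $m_i<0$. If $U_i(c)=0$ and $c_i$ is not a best reply, player $i$ profits discernibly by deviating in the last period.

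For sufficiency we use (c). By (a) with $\nu=L$, the punishments of Lemma \ref{punish} are available with $\Delta=2L$. Observe also that if $w\in W$, then $\varepsilon w\in V$ for a sufficiently small finite rational $\varepsilon>0$. Consequently,
\begin{equation}\label{cone}
w\in W\ \text{ and }\ w_i<0\quad\Longrightarrow\quad\mu_i<0 .
\end{equation}

In 1), put $w=u(c)\in W$. The gain of the first $t$ periods differs from $tw$ by at most a finite constant $D$, independent of $t$. A player with $w_i>0$ has a huge total, so reversion deters her. If $w_i<0$ and $i$ departs in period $t+1<\tau$, Lemma \ref{punish} holds her to
\begin{equation}\label{loser}
tw_i+D+(\tau-t)\mu_i+2\kappa_0L\ \le\ \tau\max\{w_i,\mu_i\}+D+2\kappa_0L .
\end{equation}
By \eqref{cone} this is hugely negative, so it is no improvement. In the last period reversion also leaves her total hugely negative.

The same argument proves 3). The only new case is $U_i(c)=0$, in which a departure followed by reversion gives $i$ at most 0.

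In 2), take $\gamma$ as in the proof of Proposition \ref{finite}. Play a $(w,\tau-L|\gamma|)$-run and then the ending with counts $L\gamma$, so that $X=\tau w+O(L)$. If $w_i\ge0$, then $X_i\ge L-2K$ is huge, and reversion deters $i$. Let $w_i<0$. During the run, (R3) gives the estimate \eqref{loser} with $D=K$. After the run her accumulated gain is always $\tau w_i+O(L)$, so reversion leaves it hugely negative.
\end{proof}

The outcome in Proposition 23 of \cite{SS} is the case of 1) in which $\h$ is constant and all payoffs are positive.\footnote{That case uses only reversion, so it also holds when $C=Z$ and $v\ne0$.} A player outside $J$ need not be paid at all. She accepts a huge loss because the others can credibly impose one anyway.

\begin{ex}[A Trust Game continued from Example \ref{TG}]
Here $J=\{1\}$. Repeating Share and repeating Yield are equilibrium outcomes, while repeating Cheat and repeating Harm are not. Only the first of these four statements follows from Proposition 23 of \cite{SS}. Reversion alone cannot sustain Yield, since player 2 would cheat in the first period and keep a total of 3.
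\end{ex}

\subsection{Outside Players}\label{outside}

In the chain store game a new local store moves in each period and cares only about that period. It stays out or comes in. After entry, the chain store reacts cooperatively (C) or aggressively (A). The local store strictly prefers (in, C) to (out), and (out) to (in, A). The chain store has finite rational payoffs with
\[
U(\text{out})>U(\text{in},\text{C})>U(\text{in},\text{A}).
\]
All terminal histories are connected, and $s^*$ prescribes entry and C. In \cite{SS}, deterrence is obtained under the limit of means. A local store cannot be rewarded later, so other compact criteria need a separate argument.

\begin{prop}\label{chain}
Let $\tau$ be huge. Under every compact criterion of the chain store, there is an equilibrium with no entry before the last $O(L)$ periods. Under the simple sum criterion, there is an equilibrium with no entry at all if and only if $U(\mathrm{out})\ne0$.
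\end{prop}

\begin{proof}
Put $v=U(\text{in},\text{C})$ and $u=\lambda(U-v)$, with $\lambda>0$ chosen so that $u(\text{out})=\beta$ and $u(\text{in},\text{A})=-f$ for finite positive integers $\beta,f$. First let the chain store maximise $\varphi(X)$, where $\varphi$ is nondecreasing with at most $\nu$ values.

For an integer $x$, let $a(x)$ be the greatest integer $a\le x$ with $\varphi(a-2f)=\varphi(a)$. Stepping down from $x$ in steps of $2f$ shows that $x-a(x)\le2f\nu$. Put $d(x)=0$ if $\varphi(x-f)=\varphi(x)$, and $d(x)=x-a(x)\ge1$ otherwise. Then
\begin{equation}\label{rank}
d(x)>0\ \text{ and }\ x-f\le x'<x\quad\Longrightarrow\quad d(x')\le d(x)-1 .
\end{equation}
Indeed, if $x'\le a(x)$, then $x'-f$ and $x'$ both lie in $[a(x)-2f,a(x)]$, so $d(x')=0$. Otherwise $a(x')=a(x)$.

Play starts in a \emph{deterrent mode}, in which the local store stays out and the chain store answers entry with A. It reverts to $s^*$ permanently as soon as the chain store plays C. It also does so as soon as a period starts with $r\le f\,d(x)$, where $x$ is the accumulated gain and $r$ is the number of remaining periods, including the current one.

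The local stores always play best replies. Consider the chain store after an entry in the deterrent mode. Playing C yields the final gain $x$. Playing A yields at least $x-f$, which is as good if $d(x)=0$. If $d(x)>0$, then $r>f\,d(x)$ and \eqref{rank} give
\[
r-s>f\,d(x')\qquad\text{for }1\le s\le f\text{ and }x-f\le x'<x .
\]
So at least $f$ further periods remain, and the deterrent mode persists in them as long as the gain is below $x$. Each such period adds $\beta\ge1$, and the prescribed play never lowers the gain. Thus A yields at least $x$. By (b), the profile is an equilibrium.

On its path nobody enters while $r>2f^2\nu$. Applying (a) with $\nu=L$ proves the first claim.

For the simple sum, let $\varphi(X)$ be $\lfloor X\rfloor$ truncated to $[y_0-L,y_0+L]$, where $y_0=\lfloor-\lambda\tau v\rfloor$. Outcomes with the same value of $\varphi$ have indiscernible totals, so the profile above is an equilibrium, with $\nu=2L+1$. If nobody has entered, then in each of the last $2f^2\nu$ periods
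\[
x-y_0=\lambda\tau U(\text{out})+O(L).
\]
If $U(\text{out})\ne0$, this exceeds $L+f$ in absolute value. Hence $d(x)=0$, and the deterrent mode lasts to the end.

If $U(\text{out})=0$ and nobody enters before the last period, the chain store begins that period with total 0. It then strictly prefers C to A, so the last local store enters.
\end{proof}

A fight is credible either because its cost cannot be perceived, or because deterrence at lower totals recovers the cost. Compactness ensures that the second reason leads back to the first well before time runs out.

\section{Concluding Remarks}

The cooperative equilibria of Sakahara and Sato belong to a much larger family. In a dilemma, any compact criterion makes all of $V$ attainable, and in a regular dilemma $V$ is exactly what all compact criteria have in common. Together with Proposition \ref{chain}, this shows that each compact criterion supports the intuitive play, in all but a negligible fraction of the periods, in all three games of the finite horizon paradox.

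Some questions remain open. The converse statements assume regularity. The exact description for the simple sum assumes $v=0$, and at the level of whole histories it treats zero payoffs only for constant play in strategic games. Outside players have been considered only in the chain store game. Finally, the term $\nu$ in Proposition \ref{finite} is necessary, but it has not been shown that the term $\sqrt\tau$ is.

\end{document}
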